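# An Extrapolated Factored Frontier Algorithm for Contracting Dynamic Bayesian Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The Factored Frontier (FF), Boyen-Koller (BK) and Hybrid Factored Frontier (HFF) algorithms estimate the marginals of a Dynamic Bayesian Network (DBN) deterministically. BK and HFF can trade time for accuracy, which raises the question of how much time a given accuracy requires. Random simulation needs on the order of $\varepsilon^{-2}$ runs to reach error $\varepsilon$.

We study this question for DBNs of bounded degree and domain size that are *contracting*, a property that holds whenever the Dobrushin coefficient is below 1. We present a deterministic algorithm that computes the joint probability of any $q$ node values to within $\varepsilon$, at a cost independent of the time horizon. Put $\kappa=q+\log_2(1/\varepsilon)$. The cost is $2^{O(\kappa)}$ on every interaction graph and $\exp(\tilde O(\kappa^{d/(d+1)}))$ on graphs of polynomial growth of degree $d$. For $n$ variables, it is $n\exp(\tilde O(\kappa^{(2a+2)/(2a+3)}))$ when balls of radius $r$ have treewidth $O(r^a)$, with $a$ an integer. Thus on lattices, trees and planar graphs the dependence on the precision is $\varepsilon^{-o(1)}$. Under the Exponential Time Hypothesis, all three exponents are optimal for their graph classes when $d$ and $a$ are integers. If the Dobrushin coefficient may exceed 1 by any fixed amount, then deterministic polynomial time inference on a path implies P = BPP.

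## 1. Introduction

The dynamics of a biochemical network can be approximated by a DBN with one variable for each species [2]. Such a model is analyzed by repeatedly asking for the probability that certain variables take certain values at certain times. Each variable depends directly on only a few others, but correlations spread as time passes. Exact propagation is therefore exponential in the number $n$ of variables, even when they interact along a path or a tree.

FF [3] avoids this cost by keeping only the marginals of single variables, and BK [4] keeps the distributions of small clusters. Palaniappan, Akshay, Liu, Genest and Thiagarajan [1] found that both can make large errors on pathway models and that good clusters are hard to choose. They proposed HFF, which also tracks a number of global states called spikes. Their aim was a deterministic algorithm whose cost is linear in $n$ and whose error is controlled by one parameter.

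Their analysis does not say how large that parameter must be. It concerns the largest error in the probability of a global state, which can be tiny while the marginals are wrong. It also assumes that stochastic matrices do not expand this error [1, Theorem 3], which fails in general. Merging states 1 and 2, and also states 3 and 4, doubles the maximum-norm distance between the uniform distributions on $\{1,2\}$ and $\{3,4\}$.

We present an algorithm with a guarantee of the desired kind, the *Extrapolated Factored Frontier* algorithm (EFF, for short). We assume bounded degree, bounded domain size and contraction. Contraction means that, after a fixed number of steps, the total influence of the earlier values on any one variable is below 1. The tables may vary with time and may contain zeros, and no reversibility is needed.

With $\kappa=q+\log_2(1/\varepsilon)$, the cost of a query about $q$ nodes is as follows.

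| Interaction graph | Examples | Cost |
|---|---|---|
| balls have size $O(r^d)$ | paths, lattices | $\exp(\tilde O(\kappa^{d/(d+1)}))$ |
| balls have treewidth $O(r^a)$ | trees ($a=0$), planar graphs ($a=1$) | $n\exp(\tilde O(\kappa^{(2a+2)/(2a+3)}))$ |
| any of bounded degree | expanders | $2^{O(\kappa)}$ |

In the first two rows, the cost of a marginal grows more slowly than every power of $1/\varepsilon$. Under the Exponential Time Hypothesis (ETH), no exponent of $\kappa$ in the table can be lowered for the class in its first column, for integer $d$ and $a$. In particular, the optimal exponent is $1/2$ for paths and $2/3$ for trees.

EFF joins a factored approximation to the exact DBN by a one-parameter family of networks. We show that contraction keeps the answer bounded for nearby complex values of the parameter. The exact answer can then be extrapolated from $O(\kappa)$ Taylor coefficients at the factored end. These coefficients are computed in a hybrid way: clusters are treated exactly, as in BK, and a few exceptional nodes are listed explicitly, in the spirit of spikes. No single clustering has to be good. We build several and assign each term of the expansion to one that suits it.

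### 1.1. Related work

Dimension-free error bounds for localized filters appear in [5, 6]. Exact computation in a neighborhood of radius $O(\log(1/\varepsilon))$ costs $\exp(O(\log^d(1/\varepsilon)))$ on a $d$-dimensional lattice. This is also the precision dependence obtained recently for open quantum dynamics under a rapid mixing assumption [7]. Efficient algorithms under strong noise or weak interaction are given in [8, 9].

For Gibbs distributions, coupling conditions yield deterministic polynomial time algorithms [10] and control of complex parameters [11, 12]. Contraction conditions for local dynamics go back to Dobrushin and Vaserstein [13]. Multistep versions appear in [14], and smooth dependence on parameters in [15]. We know of no published bound of the form $\varepsilon^{-o(1)}$ for contracting DBNs.

The extrapolation method is Barvinok's [16], and the use of small connected sets to obtain its coefficients is due to Patel and Regts [17]. Shifted cuts come from Baker [18]. The closest precedent for our use of them is Zbarsky's subexponential enumeration of self-avoiding walks on lattices [19], whose counting idea we use for the first row of the table. Subexponential algorithms for small patterns are also known in planar graphs [20] and in graphs of polynomial growth [21]. An unrolled tree-shaped DBN need not belong to either class, and Section 4.3 supplies the additional step. We also use the tree-partition construction of [22], region growing [23], and top-down clustering in the style of [24].

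### 1.2. Plan of the paper

Section 2 defines the models. Section 3 presents EFF, the main theorem and the error analysis. Section 4 shows how to compute the coefficients, and Section 5 proves the lower bounds. Section 6 discusses limitations.

## 2. Contracting DBN models

A DBN has *sites* $1,\dots,n$ and *nodes* $v=(i,t)$ with $0\le t\le T$. Node $v$ carries a random variable $X_v=X_i^t$ with values in a set $V$ of size $K$. Its parents lie at time $t-1$, and nodes at time 0 have none. Given the past, the variables at time $t$ are independent and are drawn from the Conditional Probability Tables (CPTs) $C_v(\cdot\mid\mathbf u)$, where $\mathbf u$ lists the values of the parents.

The *interaction graph* $G$ joins two distinct sites if a node at one is a parent of a node at the other. Its maximum degree is at most $\Delta$. We write $\mathrm{Ball}(i,r)$ for the set of sites within distance $r$ of $i$. Fix a constant $C$.

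- $G$ has *growth* $d\ge1$ if $|\mathrm{Ball}(i,r)|\le Cr^d$ for all $i$ and $r\ge1$.
- $G$ has *local treewidth of order* $a\in\{0,1,2,\dots\}$ if every such ball induces a graph of treewidth at most $Cr^a$.

Graphs of bounded treewidth have order 0, and planar graphs have order 1 [25].

A *local coupling* specifies, for every node $v$ and every pair $\mathbf u,\mathbf u'$, a coupling of $C_v(\cdot\mid\mathbf u)$ and $C_v(\cdot\mid\mathbf u')$. The two values must agree when $\mathbf u=\mathbf u'$. Using these couplings independently at all nodes runs two copies of the DBN together. Start the copies at time $s$ from states that differ only at site $j$. Let $\pi^s_{ij}$ be the maximum, over such pairs of states, of the probability that the copies differ at $(i,s+\tau)$. It vanishes unless $i\in\mathrm{Ball}(j,\tau)$.

For $c<1$, the DBN is *$(\tau,c)$-contracting* if some local coupling satisfies

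$$\sum_j\pi^s_{ij}\le c\qquad\text{for all } i \text{ and all multiples } s \text{ of } \tau \text{ with } s+\tau\le T.$$

The algorithm does not need to know the coupling.

The *influence* of a parent on $v$ is the largest total variation distance between two rows of $C_v$ that differ only in that parent's value. The *Dobrushin coefficient* is the maximum over $v$ of the sum of the influences on $v$.

**Proposition 1.**

1. *A DBN with Dobrushin coefficient $c<1$ is $(1,c)$-contracting.*
2. *Let $V=\{1,\dots,K\}$ and let every CPT be stochastically increasing in the parent values. Suppose that changing the state at any time $s$ changes the law of each $X_i^{s+\tau}$ by at most $\eta$ in total variation. If $c=(K-1)\eta\max_i|\mathrm{Ball}(i,\tau)|<1$, then the DBN is $(\tau,c)$-contracting.*

PROOF. For (1), use maximal couplings. For (2), use quantile couplings, which preserve order. Two states differing at one site are ordered, so the copies satisfy $X\le X'$. At time $s+\tau$ we get $P(X_i\ne X_i')\le E[X'_i]-E[X_i]\le(K-1)\eta$. □

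Thus a monotone DBN of growth $d$ is contracting as soon as single variables forget the past uniformly at rate $o(\tau^{-d})$, however strong its one-step interactions are.

A *query* consists of a set $O$ of $q\ge1$ nodes at arbitrary times, values $e_v$ for $v\in O$, and a tolerance $0<\varepsilon\le1/2$. We write $P(e)$ for the probability that $X_v=e_v$ for all $v\in O$, and put $\kappa=q+\log_2(1/\varepsilon)$.

We count arithmetic operations and assume random access to the graph and the CPTs. Constants may depend on $K,\Delta,\tau,c,C,d,a$. The notation $\tilde O$ also hides powers of $\log\kappa$.

## 3. The Extrapolated Factored Frontier algorithm

By appending slices with constant CPTs, we may assume that $\tau$ divides $T$. A node is a *gate* if its time is a multiple of $\tau$, it has a parent, and it is not in $O$. Give each gate a reference distribution $M_v$ on $V$ and replace its CPT by

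$$zC_v(\cdot\mid\mathbf u)+(1-z)M_v.$$

For $z\in[0,1]$, each gate is then independently *open* with probability $z$. A *closed* gate ignores its parents and is drawn from $M_v$. Let $\Phi(z)$ be the probability of the query event in this network. It is a polynomial in $z$, and $\Phi(1)=P(e)$.

If $\tau=q=1$ and the $M_v$ are the marginals computed by FF, then $\Phi(0)$ is exactly the answer of FF. Our results hold for every choice of the $M_v$. In the cost bounds we take them uniform, so that no preliminary pass is needed.

### 3.1. The EFF algorithm

Let $B=(\Delta+1)^{4\tau}$, which bounds the size of a ball of radius $4\tau$. Set

$$r=\frac{1-c}{4B^2},\qquad c'=\frac{2c}{1+c}<1,\qquad \rho=\frac{(1-c')r}{2}.$$

Let $\Omega$ be the set of complex numbers within distance $\rho$ of $[0,1]$.

By [16, Lemma 2.2.3], there are $\beta>1$ and a real polynomial $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$ that maps the disc $|\zeta|\le\beta$ into the rectangle $-\rho/4\le\operatorname{Re}z\le1+\rho/2$, $|\operatorname{Im}z|\le\rho/2$. This rectangle lies in the interior of $\Omega$. We perturb $\varphi$ to have rational coefficients, keeping its values at 0 and 1 and keeping the image of the disc in $\Omega$. Both $\beta$ and $\varphi$ depend only on $\Delta,\tau,c$.

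**Step 1:** Choose the least $k\ge\kappa$ with $2^q\beta^{-k}/(\beta-1)\le\varepsilon$. Then $k=\Theta(\kappa)$.

**Step 2:** Compute $\Phi_k=\Phi \bmod z^{k+1}$, as described in Section 4.

**Step 3:** Return the sum of the coefficients of $\zeta^0,\dots,\zeta^k$ in $\Phi_k(\varphi(\zeta))$.

**Theorem 2.** *On $(\tau,c)$-contracting DBNs of degree at most $\Delta$ and domain size $K$, EFF has the following properties.*

1. *Its output is within $\varepsilon$ of $P(e)$.*
2. *It can be implemented with $2^{O(\kappa)}$ operations.*
3. *If $G$ has growth $d$, then $\exp(\tilde O(\kappa^{d/(d+1)}))$ operations suffice.*
4. *If $G$ has local treewidth of order $a$, then $n\exp(\tilde O(\kappa^{(2a+2)/(2a+3)}))$ operations suffice.*

**Corollary 3.** *For these DBNs, all single-node marginals can be computed to within $\varepsilon$ with $nT\varepsilon^{-O(1)}$ operations, and with $nT\varepsilon^{-o(1)}$ operations if $G$ has growth $d$. If all CPT entries are at least a constant $p_0>0$, the bounds of Theorem 2 also hold for a marginal conditioned on $q$ observed nodes.*

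PROOF. For the first claim, make $Kn(T+1)$ queries. For the second, the observations have probability at least $p_0^q$. It therefore suffices to compute numerator and denominator to within $\varepsilon p_0^q/4$, which changes $\kappa$ by a constant factor. □

### 3.2. Error analysis

Let $f$ be a complex function of finitely many $V$-valued coordinates. Write $\mathbf x^{S\to\mathbf y}$ for $\mathbf x$ with the coordinates in $S$ taken from $\mathbf y$. For a set $U$ of coordinates and a radius $s\ge0$, define

$$\delta_U(f)=\max_{\mathbf x,\mathbf y}\Big|\sum_{S\subseteq U}(-1)^{|S|}f(\mathbf x^{S\to\mathbf y})\Big|,\qquad \|f\|_s=\sum_U s^{|U|}\delta_U(f).$$

Then $\max|f|=\delta_\emptyset(f)\le\|f\|_s$. Also $\delta_U(f)\le2^{|U\setminus J|}\delta_J(f)$ for $J\subseteq U$.

Contraction is an assumption about changes at one site. The next lemma shows that it controls differences of all orders. Consider a block of times $s+1,\dots,s+\tau$, with $s$ a multiple of $\tau$. Let $O'$ be the set of query nodes in the block. Using the original CPTs, put

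$$(Qf)(\mathbf x)=E\Big[f(\mathbf X^{s+\tau})\prod_{v\in O'}\mathbf 1[X_v=e_v]\ \Big|\ \mathbf X^s=\mathbf x\Big].$$

**Lemma 4.** $\|Qf\|_r\le2^{|O'|}\|f\|_{c'r}$.

PROOF. Let $\Lambda$ be the disjoint union of the set of sites and $O'$. The expression inside the expectation is a function $g$ of the vector $\Xi=(\mathbf X^{s+\tau},X_{O'})\in V^\Lambda$. For a set $U$ of sites and $U'\subseteq O'$, we have $\delta_{U\cup U'}(g)\le\delta_U(f)$.

For $\alpha\in\Lambda$ and a site $j$, define $b_{\alpha j}$ as follows. If $\alpha$ is a site, then $b_{\alpha j}=\pi^s_{\alpha j}$. If $\alpha\in O'$, then $b_{\alpha j}$ is 1 when the site of $\alpha$ is within distance $\tau$ of $j$, and 0 otherwise. The sum $\sum_jb_{\alpha j}$ is at most $c$ in the first case and at most $B$ in the second.

Call a set $J$ of sites *separated* if its members are at pairwise distance greater than $4\tau$. We first show that for separated $J$,

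$$\delta_J(Qf)\le\sum_{\alpha:J\to\Lambda\text{ injective}}\delta_{\alpha(J)}(g)\prod_{j\in J}b_{\alpha(j)j}.\tag{1}$$

Fix $\mathbf x,\mathbf y$. Run a base copy $X$ from $\mathbf x$ and, for each $j\in J$, a copy $X^{(j)}$ from $\mathbf x^{\{j\}\to\mathbf y}$. Each node uses its own independent random seed. It first draws the base value. It then draws the value of each $X^{(j)}$ from the local coupling, conditioned on the base value. Throughout the block, $X^{(j)}$ agrees with $X$ outside $\mathrm{Ball}(j,\tau)$.

For $S\subseteq J$, let $X^S$ agree with $X^{(j)}$ on $\mathrm{Ball}(j,\tau)$ for $j\in S$, and with $X$ elsewhere. A ball of radius 1 meets at most one of these balls, because $2\tau+2\le4\tau$. Hence, on any node together with its parents, $X^S$ agrees with a single one of the copies. So $X^S$ is a run of the DBN from $\mathbf x^{S\to\mathbf y}$, and

$$\sum_{S\subseteq J}(-1)^{|S|}(Qf)(\mathbf x^{S\to\mathbf y})=E\sum_{S\subseteq J}(-1)^{|S|}g(\Xi^S).$$

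Let $D_j\subseteq\Lambda$ be the set of coordinates where $\Xi^{(j)}$ and $\Xi$ differ. These sets are disjoint. Changing the coordinates of each $D_j$ one at a time expands the last sum into mixed differences, one for each choice of elements $\alpha(j)\in D_j$. Each has modulus at most $\delta_{\alpha(J)}(g)$.

The set $D_j$ depends only on seeds at sites in $\mathrm{Ball}(j,2\tau)$. So the $D_j$ are independent. Since $P(\alpha\in D_j)\le b_{\alpha j}$, (1) follows.

Now split an arbitrary set of sites into components, joining two sites when their distance is at most $4\tau$. The least elements of the components form a separated set. Discarding the other elements of a component of size $p$ costs a factor $2^{p-1}$. At most $B^{2(p-1)}$ connected sets of size $p$ contain a given site, as one sees by walking around a spanning tree. Therefore

$$\|Qf\|_r\le\sum_{J\text{ separated}}\tilde r^{\,|J|}\delta_J(Qf),\qquad \tilde r=\sum_{p\ge1}(2B^2)^{p-1}r^p=\frac{2r}{1+c}.$$

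Insert (1) and group the terms by $U=\alpha(J)$. This gives

$$\|Qf\|_r\le\sum_{U\subseteq\Lambda}\delta_U(g)\prod_{\alpha\in U}\Big(\tilde r\sum_jb_{\alpha j}\Big)\le(1+\tilde rB)^{|O'|}\|f\|_{c\tilde r}.$$

Finally, $\tilde rB\le1$ and $c\tilde r=c'r$. □

The gain from $r$ to $c'r$ pays for a complex parameter. For a gate at site $i$, let $R_i$ average coordinate $i$ against the gate's reference distribution. Let $E_z$ be the product of the operators $A_i=z\,\mathrm{Id}+(1-z)R_i$ over the gates of one slice.

**Lemma 5.** *For $z\in\Omega$, $\|E_zf\|_{c'r}\le\|f\|_r$.*

PROOF. If $i\in U$, then $\delta_U(A_if)=|z|\delta_U(f)\le(1+\rho)\delta_U(f)$, because $R_if$ does not depend on coordinate $i$.

If $i\notin U$, choose $\lambda\in[0,1]$ with $|z-\lambda|\le\rho$ and write

$$A_i=\lambda\,\mathrm{Id}+(1-\lambda)R_i+(z-\lambda)(\mathrm{Id}-R_i).$$

This gives $\delta_U(A_if)\le\delta_U(f)+\rho\,\delta_{U\cup\{i\}}(f)$.

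Allow each coordinate its own radius in the norm. The two inequalities bound the norm of $A_if$ with radius $c'r$ at $i$ by the norm of $f$ with radius $(1+\rho)c'r+\rho\le c'r+2\rho=r$ at $i$. The other radii are unchanged. Apply this to the gates one at a time, and use monotonicity in the radius at the remaining sites. □

PROOF OF THEOREM 2(1). Start with the constant function 1 and apply $QE_z$ for each block, from the last block to the first. Multiply by the indicators of the query nodes at time 0 and average over the initial distribution. The result is $\Phi(z)$.

By Lemmas 4 and 5, each block multiplies $\|\cdot\|_r$ by at most $2^{|O'|}$. Hence, whatever $n$ and $T$ are,

$$|\Phi(z)|\le2^q\qquad(z\in\Omega).$$

Write $\Phi(\varphi(\zeta))=\sum_j g_j\zeta^j$. Cauchy's estimate gives $|g_j|\le2^q\beta^{-j}$. Since $\varphi(0)=0$, the algorithm returns $g_0+\dots+g_k$. Since $\varphi(1)=1$, the full sum is $P(e)$. The error is thus at most $2^q\beta^{-k}/(\beta-1)\le\varepsilon$. □

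## 4. Computing the coefficients

### 4.1. Sparse labelings

A *labeling* gives each parent-child edge either a value in $V$ or the symbol *idle*. A node is *active* if it is in $O$ or has an outgoing edge that is not idle. Each node receives a weight that depends only on its incident edges.

An inactive node has weight 1 if all its incoming edges are idle, and weight 0 otherwise.

An active node $v$ has weight 0 unless all its non-idle outgoing edges carry one value $y$, where $y=e_v$ if $v\in O$. In that case its weight is:

- $C_v(y\mid\mathbf u)$ if $v$ is not a gate and all its incoming edges carry values, listed as $\mathbf u$;
- $zC_v(y\mid\mathbf u)$ if $v$ is a gate and all its incoming edges carry values, listed as $\mathbf u$;
- $(1-z)M_v(y)$ if $v$ is a gate and all its incoming edges are idle;
- 0 otherwise.

The weight of a labeling is the product of the node weights. Put $m=(k+q)(\Delta+2)^\tau=\Theta(\kappa)$.

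**Lemma 6.** *$\Phi(z)$ is the sum of the weights of all labelings. A labeling whose weight is nonzero modulo $z^{k+1}$ has at most $m$ active nodes, and each is joined to $O$ by a path of active nodes.*

PROOF. Let $z\in[0,1]$ and explore a random run backward. The nodes of $O$ are *needed*, and so are the parents of every needed node that is not a closed gate. Label $u\to v$ with $X_u$ if $v$ is needed and is not a closed gate, and leave it idle otherwise.

This labeling determines the needed nodes, their values, and which needed gates are open. The probability of obtaining a given labeling together with the query event is exactly its weight. Summing proves the identity on $[0,1]$, and hence as an identity of polynomials.

A labeling that contributes modulo $z^{k+1}$ has at most $k$ active open gates. Following non-idle edges forward from an active node leads to $O$. It meets an open gate or a node of $O$ within $\tau$ steps. Each of these at most $k+q$ nodes has at most $(\Delta+2)^\tau$ ancestors within $\tau$ steps, counting itself. □

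PROOF OF THEOREM 2(2). Enumerate the backward explorations with at most $m$ nodes. There are at most $2K$ choices at each node. □

Let $I$ be the set of sites within distance $m$ of a query site. Let the *window* $W$ consist of the nodes whose site is in $I$ and whose time is within $m$ of a query time. By Lemma 6 we may take all edges not inside $W$ to be idle. Note that $|W|\le|I|m^{O(1)}$ and $\log|I|=O(m)$.

### 4.2. Choosing the clusters

For the rest of this section, $G$ has growth $d$ or local treewidth of order $a$. A *tree-partition* of $G[I]$ divides $I$ into *parts*, arranged in a rooted tree, so that every edge lies within a part or joins a part to its parent.

**Lemma 7.** *With $|I|m^{O(1)}$ operations one can find a tree-partition of depth at most $m$ in which every part has $m^{O(1)}$ sites and $m^{O(1)}$ children. For growth $d$, a single part suffices.*

PROOF. For growth $d$, we have $|I|\le qCm^d$.

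In the other case, each component of $G[I]$ has diameter at most $q(2m+1)$, so $G[I]$ has treewidth $m^{O(1)}$. For an $N$-vertex graph of treewidth below $t$, the algorithm of [26] finds a tree decomposition of width $O(t^2)$ in time $O(t^7N\log N)$. So every induced subgraph $\Gamma$ of $G[I]$ can be given a decomposition with bags of size at most some $t_0=m^{O(1)}$, in time $|\Gamma|m^{O(1)}$.

Put $s_0=\max(q,4\Delta^2t_0)$. We recurse on pairs $(\Gamma,S)$ with $|S|\le s_0$, starting with $G[I]$ and the query sites.

Let $Y$ be the set of neighbors of $S$ in $\Gamma$. Choose a union $S^*$ of at most $2\Delta$ bags such that each component of $\Gamma-S^*$ contains at most $|Y|/(2\Delta)\le s_0/2$ sites of $Y$. To do so, repeatedly select a lowest bag whose subtree holds more than $|Y|/(2\Delta)$ remaining sites of $Y$, and discard that subtree.

Make $S\cup S^*$ a part. Recurse on each remaining component, with its sites adjacent to the new part as the new set $S$. There are at most $s_0/2+2\Delta^2t_0\le s_0$ such sites.

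This yields a tree-partition. Every child is adjacent to its parent, which bounds the number of children. A site at distance $j$ from the query sites has depth at most $j$. Each level of the recursion costs $|I|m^{O(1)}$. □

**Lemma 8.** *Let $2\le L\le m$ be an integer. With $|I|m^{O(1)}$ operations one can find sets $Z_1,\dots,Z_H\subseteq W$, called cuts, such that each node lies in $\tilde O(H/L)$ cuts and each $W\setminus Z_l$ induces a graph of treewidth at most $w$. For growth $d$, we have $H=L$ and $w=\tilde O(L^d)$. For local treewidth of order $a$, we have $H\le L^{a+1}$ and $w=\tilde O(L^{a+1})$.*

PROOF. Let $\nu=m^{O(1)}$ bound the total number of sites in a part and its ancestors. Put $R=\lceil L\log_2(\nu+1)\rceil$. Let $\Gamma$ be the graph induced by a connected set of parts, and give its sites positive weights $\omega$.

*One cut.* Process the parts from the top down. For each site $u$ not yet removed, let $\omega_u^*$ be $1/\nu$ times the weight of the sites of $\Gamma$ in or below the part of $u$. Let $B_j$ be the ball of radius $j$ about $u$ in the remaining graph. All ancestor parts have been removed, so $\omega(B_j)\le\nu\omega_u^*$. Since $(1+1/L)^R\ge\nu+1$, some $j\le R$ satisfies

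$$\omega(B_{j+1})+\omega_u^*\le(1+1/L)\big(\omega(B_j)+\omega_u^*\big).$$

Cut the sites of $B_{j+1}\setminus B_j$ and remove $B_{j+1}$.

The chosen balls $B_j$ are disjoint, and $\sum_u\omega_u^*\le\omega(\Gamma)$. Hence the cut has weight at most $2\omega(\Gamma)/L$. It leaves components of radius at most $R$.

*Many cuts.* Start with unit weights and repeat this $H$ times, doubling the weight of a site whenever it is cut. The final total weight is at most $|\Gamma|(1+2/L)^H$. So the number of times any site is cut is at most

$$\log_2|\Gamma|+3H/L.\tag{2}$$

*Growth $d$.* Take $\Gamma=G[I]$ and $H=L$. Let $Z_l$ consist of the nodes of $W$ at the sites of the $l$th cut. The bound (2) is $O(\log m)$. Each remaining cluster has $O(R^d)$ sites. Using two consecutive slices of a cluster as a bag gives $w=O(R^d)$.

*Order $a=0$.* Here $G[I]$ has bounded treewidth. Take $H=L$, and let $Z_l$ consist of the nodes with $t\equiv l\pmod L$. Each remaining component spans fewer than $L$ times, so $w=O(L)$.

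*Order $a\ge1$.* Take $H=L^2$ and $\ell=2R+1$. For $j\ge0$, band $j$ consists of the parts with depth in $[(j-1)\ell,(j+2)\ell)$. Apply the construction to each maximal subtree in each band. Such a subtree has $m^{O(\ell)}$ sites, so (2) is $\tilde O(L)$. Each site belongs to at most three bands.

Let $Z_l$ contain the nodes whose site is in any of the $l$th cuts, together with the nodes with $t\equiv l\pmod L$. Each node then lies in $\tilde O(L)=\tilde O(H/L)$ of the sets $Z_l$.

Consider a site that is in none of the $l$th cuts and has depth in $[j\ell,(j+1)\ell)$. Its cluster in band $j$ has diameter at most $2R$. All neighbors of that cluster therefore lie in the band, and so they are cut. It follows that each component of $W\setminus Z_l$ lies over a ball of radius $R$ and spans fewer than $L$ times. Replacing each site in a tree decomposition of the ball by its nodes at these times gives $w=O(LR^a)$. □

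### 4.3. The hybrid summation

By averaging, there is $p=\tilde O(m/L)$ such that every set of at most $m$ nodes meets some cut in at most $p$ nodes. We count each labeling under the first cut that has this property for its active nodes.

To do this, introduce variables $y_0,\dots,y_H$. Multiply the weight of each active node $v$ by $y_0\prod_{l:v\in Z_l}y_l$. Let $\Psi_l$ be the total weight of all labelings modulo

$$z^{k+1},\qquad y_0^{m+1},\qquad y_l^{p+1}.\tag{3}$$

Keep the monomials of $\Psi_l$ that have degree greater than $p$ in each of $y_1,\dots,y_{l-1}$. Then set all the $y$ variables to 1 and sum over $l$. By Lemma 6, the result is $\Phi_k$. No variable ever has degree above $m$, so an operation on these polynomials costs $\exp(\tilde O(H))$.

Fix $l$, and call an active node in $Z_l$ a *crossing*. For polynomial growth, we can list all possible sets of crossings. On a tree this is too expensive, since a single crossing may have $2^{\Theta(m)}$ positions. We therefore list crossings only in a small region at a time.

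**Lemma 9.** *For every integer $h\ge1$, $\Psi_l$ can be computed with*

$$|I|\exp\big(\tilde O(w+H+(p+1)h+m/h)\big)$$

*operations. If the tree-partition has a single part, then $|I|\exp(\tilde O(w+H+p))$ operations suffice.*

PROOF. We use the following standard fact. On a graph of bounded degree with $N$ nodes and treewidth $w$, a product of node weights can be summed over all edge labels with $N2^{O(w)}$ ring operations. This is variable elimination [27], with a tree decomposition from [28]. It applies to any subset of $W$ once the labels of the edges touching $Z_l$ are fixed.

With a single part, enumerate the at most $p$ crossings and the labels of their edges. There are $m^{O(p)}$ choices. All edges at the other nodes of $Z_l$ must be idle, so variable elimination finishes the computation.

In general, for a part $A$, let $W_A$ be the set of nodes of $W$ at sites in or below $A$. Let $E_A$ be the set of edges between $W_A$ and the rest of $W$. These edges join $A$ to its parent, so there are $m^{O(1)}$ of them. Given a labeling, call $A$ *marked* if $W_A$ contains a crossing. Call it *heavy* if more than $h$ edges of $E_A$ are not idle.

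For each labeling $\xi$ of $E_A$ with at most $h$ non-idle edges, we compute a table entry $F_A(\xi)$. It is the sum of the product of the weights of the nodes in $W_A$, over all labelings of the edges inside $W_A$ for which $A$ is marked. We work modulo (3) and proceed from the leaves up. Each part has $m^{O(h)}$ entries.

Consider a labeling that contributes to $F_A(\xi)$. Its *core* is the largest subtree rooted at $A$ whose other members are all marked and heavy. Its *fringe* consists of the marked children of core members that are not themselves in the core. Fringe members are not heavy.

There are at most $(\Delta+1)m$ non-idle edges inside $W_A$, so the core has $O(1+m/h)$ members. The subtrees of the fringe members are disjoint and each contains a crossing, so the fringe has at most $p$ members. Every crossing lies in a core part or in one of these subtrees.

The *signature* of the labeling consists of:

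- the core and the fringe;
- the labels $\xi_{A'}$ on $E_{A'}$ for each fringe member $A'$;
- the crossings in the core parts, with the labels of their edges.

By Lemma 7, there are $m^{O(1+m/h+ph)}$ candidate signatures. Discard a candidate if its labels conflict or fail to make a listed crossing active. Also discard it unless every core member has a listed crossing or a fringe member in its subtree.

A labeling has a remaining candidate as its signature exactly when the following hold.

1. It has the prescribed labels.
2. Every fringe member is marked.
3. Outside the fringe subtrees, the only crossings are the listed ones.
4. Every core member other than $A$ is heavy.

Indeed, these conditions make all core members marked and all their children outside the core and the fringe unmarked.

Given the prescribed labels, the sums over the fringe subtrees are independent of each other and of the rest. Together with condition 2, they contribute $\prod_{A'}F_{A'}(\xi_{A'})$.

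On the rest of $W_A$, conditions 1 and 3 fix every edge touching $Z_l$, so variable elimination applies. To impose condition 4, introduce a variable for each core member $A''\ne A$ that counts the non-idle edges of $E_{A''}$. Keep the monomials of degree above $h$ in each of these variables, and then set the variables to 1. This costs a further factor $m^{O(1+m/h)}$.

Summing over signatures gives $F_A(\xi)$, because each labeling has exactly one signature. At the root, $E_A$ is empty. Adding the labelings with no crossing, which takes one more elimination, gives $\Psi_l$. Finally, $\sum_A|W_A|\le(m+1)|W|$, and the stated cost follows. □

PROOF OF THEOREM 2(3) AND (4). For growth $d$, take $L=\lceil m^{1/(d+1)}\rceil$. Then $w$, $H$ and $p$ are all $\tilde O(m^{d/(d+1)})$, and $|I|=m^{O(1)}$.

For local treewidth of order $a$, take $h=\lceil\sqrt L\rceil$. The exponent in Lemma 9 becomes $\tilde O(L^{a+1}+m/\sqrt L)$. With $L=\lceil m^{2/(2a+3)}\rceil$ this is $\tilde O(m^{(2a+2)/(2a+3)})$, and $|I|\le n$.

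In both cases, repeating the computation for all $H$ cuts costs only a factor polynomial in $m$. Step 3 takes $m^{O(1)}$ operations. □

Each coefficient computed in this section sums $\exp(O(m^2))$ products of at most $m$ table entries. So if the entries have a common denominator of $b$ bits, all numbers have $(\kappa b)^{O(1)}$ bits. The bounds then also hold for bit operations, up to a factor polynomial in $\kappa$, $b$ and $\log(nT)$.

## 5. Lower bounds

By sparsification [29] and the usual splitting of variables, ETH implies that satisfiability cannot be decided in time $2^{o(N)}$ for formulas with $N$ literal occurrences, at most three per clause and at most three per variable.

**Theorem 10.** *Assume ETH. In each of the following cases there are constants $K,\Delta,C$ for which no deterministic algorithm answers all queries in time $(nT)^{O(1)}f(\kappa)$, even if $q=1$ and the Dobrushin coefficient is at most $1/2$.*

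1. *$G$ has bounded degree and $f(\kappa)=2^{o(\kappa)}$.*
2. *$G$ has integer growth $d\ge1$ and $f(\kappa)=\exp(o(\kappa^{d/(d+1)}))$.*
3. *$G$ has local treewidth of order $a$ and $f(\kappa)=\exp(O(\kappa^\gamma))$ with $\gamma<(2a+2)/(2a+3)$.*

*For $d=1$ the graphs can be taken to be paths, and for $a=0$ they can be taken to be trees.*

We use *token programs*. The value of a node is a subset of a fixed finite set of tokens. It is computed from the values of the parents by a rule that is monotone under inclusion and may depend on the site and the time. For each variable of the formula, one node also uses a fair coin. A designated output node holds $\{\mathrm{ok}\}$ if the coins satisfy the formula, and $\emptyset$ otherwise. The *cost* of the program is the largest number of nonempty nodes in a run.

A bit is represented by one of two tokens, and a site may have a constant number of tracks for such bits. A Boolean operation emits its result for each combination of input tokens that is present. Boolean operations are therefore monotone. So are moves, copies and erasures that follow a fixed schedule.

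**Lemma 11.** *A token program of cost $s$ yields a DBN on the same graph, with Dobrushin coefficient at most $1/2$, in which one marginal is 0 if the formula is unsatisfiable and at least $2^{-O(N+s)}$ otherwise.*

PROOF. Let each node follow its rule with probability $\theta=1/(2\Delta+2)$ and take the value $\emptyset$ otherwise. Each of its at most $\Delta+1$ parents has influence at most $\theta$.

By monotonicity, every value is contained in the value that the program produces from the same coins. So the output cannot be $\{\mathrm{ok}\}$ for an unsatisfiable formula. For a satisfiable formula, it suffices that the coins give a satisfying assignment and that the nonempty nodes of that run follow their rules. This has probability at least $2^{-N}\theta^s$. □

Thus a query with $\kappa=O(N+s)$ decides the formula.

We also use two routing facts from [30]. Any permutation of a path of $\ell$ sites takes at most $\ell$ rounds of disjoint adjacent swaps. Any permutation of a rectangular array is a permutation within rows, followed by one within columns and another within rows. Hence $O(\ell)$ rounds suffice on a grid of side $\ell$ and fixed dimension.

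PROOF OF THEOREM 10. For (1), take the incidence graph of the formula and attach a complete binary tree above the clauses, padded with true clauses. Evaluate it one level per slice, with each site holding a token only once. The cost is $O(N)$.

For (2), use a $d$-dimensional grid of side $\ell=\lceil N^{1/d}\rceil$. Generate the occurrences of each variable at consecutive sites of a Hamiltonian path. Permute them so that the occurrences in each clause are consecutive. Test the clauses and collect their conjunction at a corner. This takes $O(\ell)$ slices, so the cost is $O(N^{(d+1)/d})$.

For (3), we store many bits in the *position* of one token. Let $b\ge4$ be the least even integer with $b^{2a+2}\ge2N$, and put $\ell=b^2$. Form a tree from a path of $2b$ sites, called the *bus*, by attaching $b$ complete binary trees of depth $b$ at distinct sites. Call these binary trees *registers*.

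Let $G$ be the Cartesian product of this tree with the $a$-dimensional grid of side $\ell$. Call the copies of the tree *fibers*. The graph has bounded degree. A ball of radius $r$ lies in the product of the tree with a subgrid of at most $(2r+1)^a$ points, so it has treewidth $O(r^a)$.

A register stores a word of $b$ bits as a single marker at the corresponding leaf. Words move between the bus and a register as follows.

- To *load* a word, feed its bits into the root one after another. The $j$th bit follows the earlier bits, which act as left or right pointers, and stops at depth $j-1$. A marker then follows all $b$ pointers to a leaf, and the pointers are erased.
- To *unload* a word, let the marker climb to the root, leaving at each vertex a bit that records the child it came from. Then shift these bits up onto the bus, with each vertex taking the union of its children's tokens.

Both procedures are monotone and use $O(b)$ slices and $O(b)$ tokens at a time.

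In $O(b)$ slices, a fiber can therefore unload two words, permute their $2b$ bits on the bus, and load them again. In $O(\ell)$ slices, it can do this for $b/2$ disjoint pairs, or permute its words arbitrarily. Neighboring fibers can swap the contents of corresponding registers in one slice, leaf by leaf, and different registers can be routed simultaneously. By the routing facts, any permutation of all the words takes $O(\ell)$ slices. So does any round in which prescribed disjoint pairs of words redistribute their bits.

Batcher's sorting network on the $b\ell^a$ words has $O(\log^2b)$ rounds. A sorting network also sorts internally sorted blocks of equal size when each comparator is replaced by a merge and split [31, Section 5.3.4]. Sorting the bits by their destinations therefore realizes any prescribed permutation of all $b^{2a+2}$ bits. This takes $O(\ell\log^2b)$ slices and follows a schedule known in advance.

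The program first generates and loads the words, with all occurrences of each variable in one word. It then permutes the bits so that the occurrences in each clause are consecutive in one word. Both packings fit, with dummy bits as padding, because a word can be filled to at least $b-2\ge b/2$ bits. Finally the program unloads the words, tests the clauses and collects their conjunction. The first and last stages take $O(\ell)$ slices.

Each fiber holds $O(b)$ tokens at any time. The cost is thus

$$O(b\,\ell^{a+1}\log^2b)=O(b^{2a+3}\log^2b).$$

Since $N=\Theta(b^{2a+2})$, we have $\kappa^\gamma=o(N)$. The DBN has size $2^{O(b)}=2^{o(N)}$ and can be constructed in time of the same form.

In all three cases, the assumed algorithm would decide the formula in time $2^{o(N)}$. □

The threshold 1 for the Dobrushin coefficient cannot be raised without similar consequences.

**Theorem 12.** *Fix a rational $\eta\in(0,1)$. Consider DBNs on a path with $K=4$ and Dobrushin coefficient at most $1+\eta$. If their marginals can be computed deterministically to within $1/10$ in time $(nT)^{O(1)}$, then P = BPP. If they can be computed deterministically to within $\varepsilon$ in time $(nT)^{O(1)}\varepsilon^{-o(1)}$, then ETH fails.*

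PROOF. Take a Boolean circuit of size $s$ with $N$ uniformly random inputs. Store its bits on the odd sites. It can be evaluated by $s^{O(1)}$ operations on consecutive stored bits, namely swaps, copies and NAND.

Each operation consists of three assignments. The even site between the two bits records the pair, and then each of the two odd sites reads its new value from that site. Every assignment sets one site to a function of its neighbors alone.

Stretch each assignment over $j$ slices. In each slice, the site performs the assignment with probability $\eta$ and otherwise keeps its value. All other sites keep their values. Repeating the assignment has no further effect, and the influences on any node sum to at most $(1-\eta)+2\eta$.

For a suitable $j=O(\log(s/\varepsilon))$, all assignments are performed with probability at least $1-\varepsilon$. The output marginal is then within $\varepsilon$ of the acceptance probability of the circuit.

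With $\varepsilon=1/20$, an estimate to within $1/10$ distinguishes acceptance probability at least $2/3$ from at most $1/3$. This gives P = BPP. With $\varepsilon=2^{-N}/5$, an estimate to within $\varepsilon$ decides satisfiability, which gives the second claim. □

## 6. Discussion

For contracting DBNs of bounded degree and domain size, one parameter controls the error of deterministic inference, uniformly in the size of the network and the time horizon. The price of further accuracy depends on the interaction graph. It is subpolynomial in $1/\varepsilon$ on lattices, trees and planar graphs. Under ETH it is polynomial on general graphs of bounded degree.

These results are asymptotic, and we report no experiments. The extrapolation constants deteriorate very quickly as $c$ approaches 1 or as $\tau$ or $\Delta$ grows. We have not checked contraction for the pathway models of [1]. A variable that stores an unknown rate constant forever is not contracting, so its value would have to be fixed first. The bounds also grow with the number of observations, so they do not give efficient filtering of long observation sequences.

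Several questions remain. For planar graphs, Theorems 2 and 10 place the optimal exponent between $2/3$ and $4/5$. For polynomial local treewidth, our cost is linear in $n$ for one query, and we do not know whether all marginals of a slice can be found within the same bound. The case of Dobrushin coefficient exactly 1 is also open.
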